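# The Sparsest Passive Controllers That Keep Linear Circuit Problems Convex

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Lavaei, Babakhani, Hajimiri and Doyle showed that designing a fully interconnected passive controller for a single-source circuit is a linear matrix inequality (LMI) problem. This paper determines how sparse the controller can be made without losing convexity. The circuit is reciprocal and strictly passive at one frequency. It has $m$ controllable ports, $r\le m$ sources and $z$ outputs, and the specifications concern its output voltages and input admittance matrix. Let $d=\min\{2r,r+z,m\}$. It is shown that the closed set of responses achievable with a given topology is convex for every such circuit only if the topology is generically rigid in $\mathbb R^{d-1}$, and that the set is then described by the same LMI. Rigidity is also necessary and sufficient for the LMI to give the optimal value of every linear objective. The least number of interconnections that guarantees convexity is exactly $(d-1)m-d(d-1)/2$, and a banded admittance matrix attains it. All topologies that guarantee convexity are characterized when $d\le2$, when $r\le z\le m-2r$, and when $z\ge m-r$.

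## I. INTRODUCTION

Many antennas and programmable surfaces are tuned by terminating some ports of a fixed linear structure with an adjustable passive network. The cost of this network grows with the number of its interconnections, while the difficulty of tuning it depends on the shape of the set of achievable responses.

The work [1] exposes the tension between these two requirements. Its Theorem 2 states that, for one source, the search for an arbitrary reciprocal passive controller is an LMI problem. Such a controller has quadratically many parameters, and decoupled controllers are handled in [1] only by a rank-minimization heuristic. The subject is pursued in [2], and decentralized controllers are designed by second-order-cone programming in [3].

Sparse lossless controllers have since been studied under the name of beyond-diagonal reconfigurable surfaces. The paper [4] proves that trees are the simplest optimal topologies for a single-user link with one receiving antenna. For $r$ transmitters and $z$ receivers, Wu and Clerckx [5] give a sufficient condition for a topology to match the fully connected one on almost all channels. The condition holds for band matrices of width $2\min\{r,z\}-1$, and the result for band matrices is extended to mutually coupled models in [6]. Planar topologies are examined in [7], and the responses of unrestricted reciprocal networks are characterized in [8]. A dimension count gives a lower bound on the number of components of a related architecture in [9]. These works do not determine which topologies are optimal for several sources, or which ones make the design problem convex.

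The present paper addresses both questions for strictly passive reciprocal circuits at a single frequency. Sets of responses are understood up to closure, and each property is required to hold for every circuit of the given size. With $d=\min\{2r,r+z,m\}$, the results are as follows.

- A topology achieves the LMI optimum of every linear objective if and only if it is generically rigid in $\mathbb R^{d-1}$ (Theorem 1). The same argument replaces the sufficient condition of [5] with a necessary and sufficient one.
- If a topology makes the achievable set convex, then this set is the one given by the LMI (Theorem 2). These topologies are characterized for $r\le z\le m-2r$ and for $z\ge m-r$ (Theorem 3).
- A band of width $d-1$ reproduces the whole LMI set, and no topology with fewer edges gives a convex problem (Theorem 4). For $z<r$, this width is smaller than the width $2r-1$ that [5], [6] yield when the input admittance is specified.

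Section II formulates the problem, Section III develops the results, and Section IV gives examples. The lemmas are proved in the appendix.

## II. MOTIVATION AND PROBLEM FORMULATION

Consider a circuit with $z\ge0$ open-circuited output ports, $m$ controllable ports and $r$ ports driven by voltage sources, where $1\le r\le m$. Its admittance matrix $Y_s$ at the design frequency is symmetric and satisfies $\operatorname{Re}Y_s\succ0$. Partition $Y_s$ into blocks $W_{jk}$, $j,k=1,2,3$, in this order of the ports. The setting of [1] is $r=1$.

The controllable ports are terminated by a symmetric admittance matrix $Y$, which is *passive* if $\operatorname{Re}Y\succeq0$ and *lossless* if $\operatorname{Re}Y=0$. Define
$$W=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad A=W_{21}W_{11}^{-1}W_{13}-W_{23},\qquad C=[\,A\;\;W_{21}\,].$$
Then $R:=\operatorname{Re}W\succ0$. Exciting each source in turn with a unit voltage produces the voltages $V=(W+Y)^{-1}A$ at the controllable ports. The output voltages and the input admittance matrix are
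$$V_1=-W_{11}^{-1}(W_{12}V+W_{13}),\qquad Y_{\rm in}=W_{33}-W_{31}W_{11}^{-1}W_{13}-A^TV.$$
Hence $(V_1,Y_{\rm in})$ is an invertible affine image of the *response* $C^T(W+Y)^{-1}A$.

Call $(W,C)$ a *plant* if $W$ is symmetric, $\operatorname{Re}W\succ0$ and $C\in\mathbb C^{m\times(r+z)}$. The first $r$ columns of $C$ are always denoted by $A$. Every plant comes from a strictly passive circuit: take $W_{13}=0$, $W_{23}=-A$, $W_{11}=\tau I$, $W_{33}=\tau I$ and $W_{22}=W+\tau^{-1}W_{21}W_{21}^T$, with $\tau$ large.

A topology is a graph $G$ on the controllable ports. Let $\mathcal S_G$ be the space of real symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. The passive and lossless controllers on $G$ form the sets
$$\mathcal P_G=\{\Gamma+iB:\ \Gamma,B\in\mathcal S_G,\ \Gamma\succeq0\},\qquad \mathcal L_G=\{iB:\ B\in\mathcal S_G\}.$$

*Problem 1:* Given $G$ and an open set of permissible values of $(V_1,Y_{\rm in})$, decide whether some $Y\in\mathcal P_G$ produces a permissible value.

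For any family $\mathcal Y$ of passive symmetric matrices, let $\mathcal Z(\mathcal Y)$ be the closure of $\{(W+Y)^{-1}:Y\in\mathcal Y\}$. This set is compact by Lemma 1 below, so $\mathcal F(\mathcal Y):=C^T\mathcal Z(\mathcal Y)A$ is the closure of the set of achievable responses. Let $\mathcal Z$ consist of the matrices $M+iN$, with $M,N$ real symmetric, such that
$$\begin{bmatrix}R^{-1}-M&N\\N&M\end{bmatrix}\succeq0,\tag{1}$$
and put $\mathcal F=C^T\mathcal ZA$. The constraint (1) is the closed version of the LMI in [1, Theorem 2].

Call $G$ *exact*, for the given $r$ and $z$, if $\mathcal F(\mathcal P_G)=\mathcal F$ for every plant. For an exact graph, Problem 1 is feasible if and only if the LMI (1) is feasible under the same specifications. Closed specifications that are feasible for the LMI can then be met to any accuracy. In this language, [1] proves that the complete graph $K_m$ is exact for $r=1$.

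## III. MAIN RESULTS

Throughout this section,
$$d=\min\{2r,\,r+z,\,m\},\qquad \kappa=dm-\tfrac12d(d-1).$$
Note that $r\le d\le m$. Given points $p_1,\dots,p_m\in\mathbb R^{d-1}$, consider the following equations in $u_1,\dots,u_m\in\mathbb R^{d-1}$:
$$(p_j-p_k)\cdot(u_j-u_k)=0\quad\text{for every edge }jk\text{ of }G.\tag{2}$$
The graph $G$ is (generically) *rigid in* $\mathbb R^{d-1}$ if, for almost all choices of the points, the solution space of (2) has dimension $d(d-1)/2$, which is that of the rigid motions [10]. Every graph is rigid in $\mathbb R^0$. Rigidity in $\mathbb R^1$ is connectedness, and only $K_m$ is rigid in $\mathbb R^{m-1}$.

### A. Attainable voltages and currents

Call a pair $(V,J)$ of complex matrices $\mathcal Y$*-attainable* if it is a limit of pairs $(V_\nu,Y_\nu V_\nu)$ with $Y_\nu\in\mathcal Y$. The word *attainable* alone refers to $\mathcal P_G$. Attainable pairs form a closed set and satisfy $\operatorname{Re}\operatorname{tr}V^*J\ge0$. If $(V,J)$ is attainable, then so are $(VT,JT)$ for any matrix $T$, and $(V,J+YV)$ for any $Y\in\mathcal P_G$. A pair is *lossless* if $V^TJ$ is symmetric and $V^*J+J^*V=0$.

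*Lemma 1:* Let $\mathcal Y$ be a family of passive symmetric matrices.

a) The set $\mathcal Z$ consists of the matrices
$$Z=\tfrac12R^{-1/2}(I+\Theta)R^{-1/2},\qquad\Theta=\Theta^T,\quad\|\Theta\|\le1.\tag{3}$$
It contains $\mathcal Z(\mathcal Y)$. The matrices $(W+Y_0)^{-1}$ with $Y_0$ symmetric and $\operatorname{Re}Y_0\succ0$ are dense in it.

b) A pair $(V,J)$ is $\mathcal Y$-attainable if and only if $Z(WV+J)=V$ for some $Z\in\mathcal Z(\mathcal Y)$. In particular,
$$\mathcal F(\mathcal Y)=\{C^TV:\ (V,A-WV)\text{ is }\mathcal Y\text{-attainable}\}.$$

Part (a) is the standard scattering normalization; compare [1], [6].

*Lemma 2:* The following statements are equivalent:

i) $G$ is rigid in $\mathbb R^{d-1}$.

ii) The pair $(X,iX')$ is $\mathcal L_G$-attainable whenever $X,X'\in\mathbb R^{m\times d}$ and $X^TX'$ is symmetric.

iii) The pair $(X,iBX)$ is attainable for all $(X,B)$ in a nonempty open set, where $X\in\mathbb R^{m\times d}$ and $B$ is real symmetric.

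If they hold, then $\dim\mathcal S_G\ge\kappa$. If they hold and $d=2r$, then every lossless pair with $r$ columns is $\mathcal L_G$-attainable. Moreover, if (iii) holds for a family $\mathcal Y$ contained in the image of a rational map on $\mathbb C^k$, then $k\ge\kappa$.

### B. Lossless circuit optimization

The first theorem identifies the topologies for which the LMI gives the correct optimal value of every linear objective.

*Theorem 1:* The equality $\operatorname{conv}\mathcal F(\mathcal P_G)=\mathcal F$ holds for every plant if and only if $G$ is rigid in $\mathbb R^{d-1}$. In that case, $\operatorname{conv}\mathcal F(\mathcal L_G)=\mathcal F$ as well.

*Proof of necessity:* Let $X\in\mathbb R^{m\times d}$ have rank $d$, let $B$ be real symmetric, and put $U=(I+iB)X$. The matrix $U^*U=X^T(I+B^2)X$ is real and positive definite. After multiplying $X$ on the right by a real nonsingular matrix, one may assume that the columns $u_1,\dots,u_d$ of $U$ are orthonormal.

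Let $t=d-r$, so that $t\le\min\{r,z\}$, and define
$$a_j=u_j+iu_{r+j},\quad c_j=u_j-iu_{r+j}\quad(j\le t),\qquad a_j=c_j=u_j\quad(t<j\le r).$$
Take $W=I$ and $C=[\,a_1\cdots a_r\;\;c_1\cdots c_t\;\;0\,]$. For $Z$ as in (3), the quantity
$$\operatorname{Re}\sum_{j=1}^rc_j^TZa_j=\operatorname{Re}\sum_{j=1}^du_j^TZu_j=\text{const}+\tfrac12\sum_{j=1}^d\operatorname{Re}\,u_j^T\Theta u_j\tag{4}$$
is a linear function of the response. Each term of the last sum is at most 1, and all of them equal 1 exactly when $\Theta U=\bar U$. The symmetric contraction $\Theta=\bar UU^*$ satisfies this equation.

By hypothesis and compactness, some $Z\in\mathcal Z(\mathcal P_G)$ maximizes (4) over $\mathcal Z$. Therefore $Z(X+iBX)=\frac12(U+\bar U)=X$. By Lemma 1, the pair $(X,iBX)$ is attainable, and Lemma 2 shows that $G$ is rigid.

*Proof of sufficiency:* It is enough to show that every real linear function of the response attains its maximum over $\mathcal Z$ at a point of $\mathcal Z(\mathcal L_G)$. Such a function has the form $\operatorname{Re}\operatorname{tr}(EZ)$, where
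$$E=A\Xi^TC^T+C\Xi A^T$$
for some matrix $\Xi$. The rank of $E$ is at most $2r$, and its columns lie in the range of $C$. Hence $\operatorname{rank}E\le d$.

The Takagi factorization gives $R^{-1/2}ER^{-1/2}=U\Sigma U^T$, where $U\in\mathbb C^{m\times d}$ has orthonormal columns and $\Sigma\succeq0$ is diagonal. By (3), any $\Theta$ with $\Theta U=\bar U$ is optimal. Define
$$X=R^{-1/2}\operatorname{Re}U,\qquad X'=R^{1/2}\operatorname{Im}U-(\operatorname{Im}W)X.$$
Since $U^*U$ is real, $X^TX'$ is symmetric. Moreover, $WX+iX'=R^{1/2}U$. Lemmas 1 and 2 provide $Z\in\mathcal Z(\mathcal L_G)$ with $ZR^{1/2}U=X$. In terms of (3), this equation is $\Theta U=\bar U$. ∎

A circuit with $k$ tunable admittances, arbitrary fixed components and internal nodes has an admittance matrix that is rational in the $k$ values. The next bound therefore applies beyond sparsity patterns.

*Corollary 1:* Let $\mathcal Y$ be a family of passive symmetric matrices contained in the image of a rational map on $\mathbb C^k$. If $\operatorname{conv}\mathcal F(\mathcal Y)=\mathcal F$ for every plant, then $k\ge\kappa$.

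*Proof:* The proof of necessity above shows that $(X,iBX)$ is $\mathcal Y$-attainable whenever $X$ has rank $d$. The last statement of Lemma 2 now applies. ∎

The works [5], [6] specify only the transfer matrix $V_1$. The corresponding characterization is as follows.

*Corollary 2:* Let $z\ge1$ and $d'=\min\{2r,2z,m\}$. The families $\mathcal L_G$ and $\mathcal L_{K_m}$ produce the same closed set of matrices $V_1$ for every plant if and only if $G$ is rigid in $\mathbb R^{d'-1}$. Otherwise, the two sets differ for $W=I$ and all $C$ in a nonempty open set.

*Proof:* The matrix $V_1$ is an invertible affine image of $W_{21}^TZA$. Since $Z$ is symmetric, the roles of $A$ and $W_{21}$ can be exchanged. One may thus assume $r\le z$, so that $d'=d$.

Suppose that $G$ is rigid. If $d=m$, then $G=K_m$. If $d=2r$, then every pair $(V,iBV)$ with $r$ columns and $B$ real symmetric is $\mathcal L_G$-attainable by Lemma 2. In both cases the sets agree.

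Suppose that $G$ is not rigid. By Lemma 2, some pair $(X,iBX)$ with $\operatorname{rank}X=d$ is not attainable. In the construction leading to (4), place all of $c_1,\dots,c_r$ among the last $z$ columns of $C$. Then (4) depends only on $V_1$. Its maximum over $\mathcal Z(\mathcal L_G)$ is smaller than its maximum over $\mathcal Z$, which is attained on $\mathcal Z(\mathcal L_{K_m})$ by Theorem 1. Both maxima are continuous in $C$. ∎

### C. Passive circuit optimization

A sparse topology might conceivably produce a convex set smaller than $\mathcal F$, described by some other convex program. The following theorem shows that no topology gives convexity for all plants in this way.

*Theorem 2:* The set $\mathcal F(\mathcal P_G)$ is convex for every plant if and only if $G$ is exact. In that case, $G$ is rigid in $\mathbb R^{d-1}$.

*Proof:* Exactness implies convexity. By Theorem 1, it remains only to show that convexity implies rigidity. The idea is to examine the midpoint of the open-circuit and short-circuit responses of a nearly lossless plant.

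Choose $X\in\mathbb R^{m\times d}$ and a real symmetric $B$ such that $\Delta=X^TBX$ is nonsingular. Put $D=BX\Delta^{-1}$, so that $D^TX=I$. Let $\Pi$ be the orthogonal projection whose kernel is the range of $X$. With $t=d-r$, define
$$T=[\,e_1+ie_{r+1}\;\cdots\;e_t+ie_{r+t}\;\;\;e_{t+1}\;\cdots\;e_r\,]\in\mathbb C^{d\times r}.$$
Then $T$ has rank $r$ and $[\,T\;\;\bar T\,]$ has rank $d$.

For $\varepsilon>0$, let $W_0=\varepsilon I+i\Delta$. Extend $2W_0T$ by $z$ columns to a matrix $C_0$ of rank $d$, which is possible because $d\le r+z$. Set
$$W=DW_0D^T+\Pi,\qquad C=DC_0,\qquad A=2DW_0T.$$
This is a plant, since $\varepsilon DD^T+\Pi\succ0$.

Because $WX=DW_0$, the controller $Y=0$ gives $V=2XT$ and the response $2C_0^TT$. The responses of the controllers $Y=\tau I$ tend to zero as $\tau\to\infty$. By convexity, $C_0^TT\in\mathcal F(\mathcal P_G)$. Since $C_0^T$ is injective, Lemma 1 provides an attainable pair $(V,J)$ with
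$$D^TV=T,\qquad J=A-WV=DW_0T-\Pi V.$$
Passivity yields
$$0\le\operatorname{Re}\operatorname{tr}V^*J=\varepsilon\|T\|_F^2-\|\Pi V\|_F^2.$$
As $\varepsilon\to0$, it follows that $\Pi V\to0$. Hence $V\to XT$ and $J\to iBXT$, so the pair $(XT,iBXT)$ is attainable.

Now apply Lemma 1 with $W=I$, and put $U=(I+iB)X$. There is $Z=\frac12(I+\Theta)\in\mathcal Z(\mathcal P_G)$ with $\Theta UT=\bar UT$. Since $U^*U$ is real, the contraction $\Theta$ preserves the norm of each column of $UT$. Thus $\Theta^*\bar UT=UT$. Conjugating this equation and using $\Theta=\Theta^T$ gives $\Theta U\bar T=\bar U\bar T$.

As $[\,T\;\;\bar T\,]$ has rank $d$, one obtains $\Theta U=\bar U$, that is, $ZU=X$. So $(X,iBX)$ is attainable whenever $\Delta$ is nonsingular, and Lemma 2 completes the proof. ∎

Rigidity alone does not always imply exactness, because the controller may have to dissipate power for one combination of the sources and for no other. Say that $G$ satisfies the *stress condition* if, for every $X\in\mathbb R^{m\times(2r-2)}$, there is a nonzero $\Gamma\in\mathcal S_G$ with $\Gamma\succeq0$ and $\Gamma X=0$. Conditions of this type arise in the study of the weak maximum likelihood threshold of a graph [11], [12]. Three cases are immediate.

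- The condition holds for $r=1$, with $\Gamma=I$.
- It holds if $G$ has a clique of size $2r-1$. Take $\Gamma=gg^T$, where $g\ne0$ is supported on the clique and $g^TX=0$.
- It fails if $G$ is $(2r-2)$-colorable. For the indicator matrix $X$ of the color classes, $\Gamma X=0$ forces the diagonal of $\Gamma$ to vanish.

*Theorem 3:* Assume that $z\ge r$ and $m\ge2r$, so that $d=2r$.

a) If $z\le m-2r$, then $G$ is exact if and only if it is rigid in $\mathbb R^{2r-1}$. In that case, $\mathcal F(\mathcal L_G)=\mathcal F$ for every plant.

b) If $z\ge m-r$, then $G$ is exact if and only if it is rigid in $\mathbb R^{2r-1}$ and satisfies the stress condition.

c) The two conditions in (b) imply exactness for every $z\ge r$.

*Proof of necessity:* Rigidity follows from Theorem 1. Suppose that $z\ge m-r$ and that $X$ violates the stress condition, so $r\ge2$. By compactness, there is $c>0$ such that
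$$\operatorname{tr}(\tilde X^T\Gamma\tilde X)\ge c\operatorname{tr}\Gamma\tag{5}$$
for all positive semidefinite $\Gamma\in\mathcal S_G$ and all $\tilde X$ near $X$. One may therefore assume that $X=[\,X_1\;\;X_2\,]$ has rank $2r-2$, where each block has $r-1$ columns. Choose a real unit vector $g$ with $g^TX=0$, and set
$$V=[\,X_1+iX_2\;\;\;g\,],\qquad Y_0=gg^T,\qquad W=I,\qquad A=(I+Y_0)V.$$
The matrix $A$ has rank $r$, so it extends to a matrix $C$ of rank $m$.

If $G$ is exact, then Lemma 1 and the injectivity of $C^T$ show that $(V,Y_0V)$ is a limit of pairs $(V_\nu,Y_\nu V_\nu)$ with $Y_\nu\in\mathcal P_G$. Writing $\Gamma_\nu=\operatorname{Re}Y_\nu$, one has
$$V_\nu^*\Gamma_\nu V_\nu\to V^*Y_0V=e_re_r^T.$$
The first $r-1$ diagonal entries tend to zero, so $\Gamma_\nu\to0$ by (5). This contradicts the limit of the last diagonal entry.

*Proof of sufficiency in (a):* Let $Y_0$ be passive and symmetric, and put $V_0=(W+Y_0)^{-1}A$ and $V_c=\frac12R^{-1}A$. For any $V$, with $J=A-WV$,
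$$\tfrac12(V^*J+J^*V)=\tfrac14A^*R^{-1}A-(V-V_c)^*R(V-V_c).\tag{6}$$
This matrix is positive semidefinite at $V=V_0$.

Write $V_0-V_c=V_a+V_b$, where the columns of $V_b$ lie in $\ker C^T$ and those of $V_a$ are $R$-orthogonal to $\ker C^T$. Then
$$P:=\tfrac14A^*R^{-1}A-V_a^*RV_a\succeq0.$$
Since $\dim\ker C^T\ge m-r-z\ge r$, there is a matrix $H$ with columns in $\ker C^T$ such that $H^*RH=P$. For $V=V_c+V_a+H$, the matrix (6) vanishes and $C^TV=C^TV_0$. In particular, $A^TV=A^TV_0$ is symmetric, and hence so is $V^TJ$.

The pair $(V,J)$ is thus lossless. By Lemmas 1 and 2, $C^TV_0\in\mathcal F(\mathcal L_G)$. Such responses are dense in $\mathcal F$.

*Proof of sufficiency in (b) and (c):* For $V\in\mathbb C^{m\times r}$, consider the convex cone
$$\mathcal K(V)=\{V^*\Gamma V:\ \Gamma\in\mathcal S_G,\ \Gamma\succeq0\}.$$
Fix a nonzero $p\in\mathbb C^r$. Choose a nonsingular $T$ with $T^*p=e_r$, and write $VT=[\,V'\;\;v\,]$, where $v$ is a single column. For each $V'$, the stress condition applied to $[\,\operatorname{Re}V'\;\;\operatorname{Im}V'\,]$ gives a nonzero positive semidefinite $\Gamma\in\mathcal S_G$ with $\Gamma V'=0$. Then
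$$V^*\Gamma V=(v^*\Gamma v)\,pp^*,$$
and $v^*\Gamma v>0$ for almost all $v$. The set of $V$ for which $pp^*\notin\mathcal K(V)$ is semialgebraic, hence measurable, and it is null by Fubini's theorem.

Let $p$ range over a countable dense set. For almost every $V$, the cone $\mathcal K(V)$ is then dense in the Hermitian positive semidefinite cone. Being convex, it contains every positive definite matrix.

Take such a $V$ of rank $r$, and a symmetric $Y_0$ with $\operatorname{Re}Y_0\succ0$. Choose a positive semidefinite $\Gamma\in\mathcal S_G$ with $V^*\Gamma V=V^*(\operatorname{Re}Y_0)V$. The pair $(V,(Y_0-\Gamma)V)$ is lossless, hence attainable by Lemma 2. Adding $\Gamma$ shows that $(V,Y_0V)$ is attainable. By closedness, the same holds for every $V$, including $V=(W+Y_0)^{-1}A$. Lemma 1 now gives exactness. ∎

If $m<2r$ and $z\ge m-r$, then $d=m$, and $K_m$ is the only exact graph. The case $z\ge m-r$ is therefore settled for all $m$.

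### D. Sparsest passive circuit optimization

Call $G$ a *$k$-lateration graph* if its vertices can be numbered so that vertex $j$ has exactly $\min\{j-1,k\}$ neighbors with smaller numbers. The pattern of a band matrix of width $k$ is an example. For odd $k$, these are the graphs considered in [5].

*Lemma 3:* Let $G$ be a $(d-1)$-lateration graph.

a) $G$ is rigid in $\mathbb R^{d-1}$.

b) Let $S$ be a real symmetric $m\times m$ matrix with at least $d$ nonnegative eigenvalues. Then there are real symmetric matrices $S'$ arbitrarily close to $S$ such that $\dim\ker(S'-\Gamma)\ge d$ for some positive semidefinite $\Gamma\in\mathcal S_G$.

*Theorem 4:* Every graph that contains a spanning $(d-1)$-lateration graph is exact. Consequently, the least number of edges of a graph $G$ for which $\mathcal F(\mathcal P_G)$ is convex for every plant equals
$$(d-1)m-\tfrac12d(d-1).\tag{7}$$

*Proof:* The number (7) is $\kappa-m$. It is a lower bound by Theorem 2 and Lemma 2, and it is the number of edges of a $(d-1)$-lateration graph. Adding edges preserves exactness, so it remains to prove that a $(d-1)$-lateration graph $G$ is exact.

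If $d=m$, then $G$ is complete and Lemma 1 applies. If $d=2r$, then $G$ is rigid by Lemma 3 and its first $2r$ vertices form a clique, so Theorem 3(c) applies. Assume from now on that $d=r+z$.

Fix a symmetric $Y_0$ with $\operatorname{Re}Y_0\succ0$, and put
$$V_0=(W+Y_0)^{-1}C,\qquad\Phi=C^TV_0\in\mathbb C^{d\times d}.$$
It suffices to find $Z\in\mathcal Z(\mathcal P_G)$ with $C^TZC=\Phi$, since the response consists of the first $r$ columns of this matrix. The set $\mathcal Z(\mathcal P_G)$ is compact and independent of $C$, so it is enough to treat a dense set of matrices $C$. Now $\det\Phi$ is a polynomial in $C$. It is nonzero at every real $C$ of rank $d$, because $\operatorname{Re}\Phi\succ0$ there. One may therefore assume that $\Phi$ is nonsingular.

Define the symmetric matrix
$$K=C\Phi^{-1}C^T-W.$$
It satisfies $KV_0=Y_0V_0$, and $Kh=-Wh$ for $h\in\ker C^T$. Thus the Hermitian form $\operatorname{Re}K$ is positive definite on the $d$-dimensional range of $V_0$ and negative definite on $\ker C^T$.

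By Lemma 3, there are $S_\nu\to\operatorname{Re}K$, positive semidefinite $\Gamma_\nu\in\mathcal S_G$, and $X_\nu\in\mathbb R^{m\times d}$ with orthonormal columns, such that $S_\nu X_\nu=\Gamma_\nu X_\nu$. The pair $(X_\nu,i(\operatorname{Im}K)X_\nu)$ is attainable by Lemma 2. Adding $\Gamma_\nu$ shows that
$$\big(X_\nu,\ (S_\nu+i\operatorname{Im}K)X_\nu\big)$$
is attainable. Along a subsequence, $X_\nu$ converges to a matrix $X$ of rank $d$. The pair $(X,KX)$ is then attainable, and $X^T(\operatorname{Re}K)X\succeq0$.

Since $\operatorname{Re}K$ is negative definite on $\ker C^T$, the complex range of $X$ meets $\ker C^T$ only at zero. Hence $C^TX$ is nonsingular. For $V=X(C^TX)^{-1}\Phi$, the pair $(V,KV)$ is attainable, and
$$C^TV=\Phi,\qquad WV+KV=C.$$
Lemma 1 gives $Z\in\mathcal Z(\mathcal P_G)$ with $ZC=V$, as required. ∎

For $d\le2$, every rigid graph contains a spanning $(d-1)$-lateration graph, so exactness is equivalent to rigidity. In the setting of [1], this reads as follows.

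*Corollary 3:* Let $r=1$. If $z=0$, then every graph is exact, including the graph with no edges. If $z\ge1$, then $\mathcal F(\mathcal P_G)$ is convex for every plant if and only if $G$ is connected, and it then equals $\mathcal F$.

The first statement is essentially a consequence of Youla's theorem that a reciprocal multiport which is stable under all uncoupled passive terminations is passive [13]. It is also related to the resonance of real currents by reactive loads [14]. Theorem 4 for $z=0$ can be viewed as an extension of these facts to several sources. The second statement is a passive counterpart of the result on trees in [4].

*Remark 1:* The closure cannot be omitted, and component values may become large as the accuracy increases. For example, on the path with vertices $1,2,3$, a zero voltage at port 2 prevents the controller from delivering power to port 1. A complete graph can still deliver power there from port 3.

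*Remark 2:* As in [1], passivity is imposed on the matrix $Y$ as a whole. The lossless controllers of Theorems 1 and 3(a) need only one inductor or capacitor per edge and per port. For $r=1$, the proofs allow $\operatorname{Re}Y$ to be a multiple of the identity, so shunt resistors are the only addition. In the other cases, realizing $\operatorname{Re}Y$ may require transformers or internal nodes.

## IV. ILLUSTRATIVE EXAMPLES

*Example 1:* The antenna studied in [1] has $m=12$ and $r=z=1$, and its unrestricted controller has 78 independent entries. Under the strict passivity assumption, Theorem 3(a) shows that a chain with 23 reactive components approaches every response permitted by the LMI. By Corollary 1, no circuit with 22 tunable admittances does so for all plants of this size.

If only the input admittance is specified, the output port can be absorbed into the plant, so that $z=0$. Twelve decoupled loads then suffice. By (3), their input admittances are dense in the disk with center and radius
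$$W_{33}-W_{31}W_{11}^{-1}W_{13}-\tfrac12A^TR^{-1}A\qquad\text{and}\qquad\tfrac12A^*R^{-1}A.$$
This agrees with the observation in [1] that the heuristic for decoupled controllers succeeds when only the input admittance is constrained.

*Example 2:* Let $r=2$, $z\ge2$ and $m\ge4$. Every triangulation of the sphere is generically rigid in $\mathbb R^3$ [15] and contains a triangle, so it is exact by Theorem 3(c). Together with the bound (7), this shows that a planar graph is exact if and only if it is maximal planar. This includes triangulations such as the octahedron, which are not lateration graphs and are not covered by the condition used in [5], [7]. If instead $z=0$, any tree is exact.

*Example 3:* Let $r=2$ and $m=10$. The complete bipartite graph $K_{4,6}$ is generically rigid in $\mathbb R^3$ [16], but it violates the stress condition because it is 2-colorable. By Theorem 3, it is exact for $2\le z\le6$ and is not exact for $z\ge8$. In the latter case it still achieves the optimum of every linear objective, although its achievable set is non-convex for some plant.

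## V. CONCLUSIONS

For strictly passive reciprocal circuits at one frequency, the trade-off raised in [1] between a convex design problem and a simple controller has a sharp threshold. Up to closure, a band of width $d-1$ preserves the LMI description for every plant, while any topology with fewer edges loses convexity for some plant. Generic rigidity in $\mathbb R^{d-1}$ characterizes the topologies that preserve all linear optima.

The exact graphs have been fully characterized when $d\le2$, $r\le z\le m-2r$, or $z\ge m-r$. For the remaining parameters, their minimum size is known, but a complete characterization is left open: rigidity is necessary, and a spanning lateration graph is sufficient.

## APPENDIX

*Proof of Lemma 1:* Put $Y'=R^{-1/2}(Y+i\operatorname{Im}W)R^{-1/2}$. Then $(W+Y)^{-1}$ has the form (3), with $\Theta=(I-Y')(I+Y')^{-1}$. This Cayley transform maps passive symmetric matrices to symmetric contractions. It maps those with positive definite real part onto the symmetric matrices of norm less than 1.

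For symmetric $\Theta$, the eigenvalues of
$$\begin{bmatrix}\operatorname{Re}\Theta&-\operatorname{Im}\Theta\\-\operatorname{Im}\Theta&-\operatorname{Re}\Theta\end{bmatrix}$$
are the singular values of $\Theta$ and their negatives. Hence $\|\Theta\|\le1$ if and only if the identity minus this matrix is positive semidefinite. That inequality is congruent to (1), which proves (a).

Suppose that $(V_\nu,Y_\nu V_\nu)\to(V,J)$. The bounded sequence $(W+Y_\nu)^{-1}$ has a limit point $Z$, and $Z(WV+J)=V$. Conversely, suppose that $(W+Y_\nu)^{-1}\to Z$ and $Z(WV+J)=V$. Put $V_\nu=(W+Y_\nu)^{-1}(WV+J)$. Then $V_\nu\to V$ and $Y_\nu V_\nu=WV+J-WV_\nu\to J$. ∎

*Proof of Lemma 2:* Let $\rho$ be the maximum, over $X\in\mathbb R^{m\times d}$, of the rank of the map $B\mapsto BX$ on $\mathcal S_G$. It is attained for almost all $X$. If $X$ has rank $d$, then the products $BX$ with $B$ an arbitrary real symmetric matrix form the space $\{X':X^TX'\text{ is symmetric}\}$, whose dimension is $\kappa$. Thus $\rho\le\kappa$.

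Scaling the rows of $X$ does not alter the rank of the map, so its rows may be taken to be $x_j=(1,p_j)$. A matrix with rows $y_j$ is orthogonal to $\mathcal S_GX$ if and only if $x_j\cdot y_j=0$ for all $j$ and $x_j\cdot y_k+x_k\cdot y_j=0$ for all edges $jk$. The first equations give $y_j=(-p_j\cdot u_j,u_j)$, and the remaining ones become (2). Hence (i) is equivalent to $\rho=\kappa$. In particular, (i) implies $\dim\mathcal S_G\ge\kappa$.

Assume (i). For almost every $X$ and every real symmetric $B$, one has $BX\in\mathcal S_GX$. By closedness, $(X,iBX)$ is $\mathcal L_G$-attainable for every $X$ and $B$. If $X^TX'$ is symmetric, the columns of $\left[\begin{smallmatrix}X\\X'\end{smallmatrix}\right]$ span an isotropic subspace of the standard symplectic space $\mathbb R^{2m}$. This subspace lies in a Lagrangian subspace, and graphs of symmetric matrices are dense among Lagrangian subspaces. Therefore $(X,X')$ is a limit of pairs $(X_\nu,B_\nu X_\nu)$ with $B_\nu$ real symmetric. This proves (ii), which clearly implies (iii).

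Assume (iii). Let $\mathcal V$ be the Zariski closure of the set of pairs $(V,YV)$ with $V\in\mathbb C^{m\times d}$ and $Y\in\mathcal S_G+i\mathcal S_G$. Its dimension is the generic rank of the differential of this parametrization, namely $dm+\rho$. A polynomial that vanishes on $\mathcal V$ vanishes at every attainable pair with $d$ columns, and hence at $(X,iBX)$ for an open set of real $(X,B)$. It therefore vanishes at $(V,YV)$ for all complex $V$ and all complex symmetric $Y$. Thus $\dim\mathcal V\ge dm+\kappa$, which gives (i).

For a family contained in the image of a rational map on $\mathbb C^k$, the corresponding variety has dimension at most $dm+k$. The same argument gives $k\ge\kappa$.

Finally, let $d=2r$ and let $(V,iJ')$ be a lossless pair with $r$ columns. Then $V^TJ'$ is symmetric and $V^*J'$ is Hermitian, so $[\,V\;\;\bar V\,]^T[\,J'\;\;\bar J'\,]$ is symmetric. Equivalently, $X^TX'$ is symmetric for $X=[\,\operatorname{Re}V\;\;\operatorname{Im}V\,]$ and $X'=[\,\operatorname{Re}J'\;\;\operatorname{Im}J'\,]$. Apply (ii) and multiply on the right by $\left[\begin{smallmatrix}I\\iI\end{smallmatrix}\right]$. ∎

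*Proof of Lemma 3:* Say that $X\in\mathbb R^{n\times k}$, with $n\ge k$, is in general position if any $k$ of its rows are independent.

*Step 1.* Let $X$ be in general position, and let $G'$ be a $(k-1)$-lateration graph on $n$ vertices. Suppose that $B\in\mathcal S_{G'}$ and $BX=0$. If the rows of $B$ after row $j$ vanish, then row $j$ has at most $k$ nonzero entries, so it vanishes too. By downward induction, $B=0$. Since $\dim\mathcal S_{G'}=kn-k(k-1)/2$, the space $\mathcal S_{G'}X$ contains $B'X$ for every real symmetric $B'$. Taking $k=d$ and $n=m$ gives $\rho=\kappa$, which proves (a).

*Step 2.* Let $0\le k\le d-1$, and let $X\in\mathbb R^{m\times k}$ be in general position. Then there is a positive semidefinite $\Omega\in\mathcal S_G$ whose kernel is the range of $X$. This fact is due to Alfakih, Taheri and Ye [17], and a short proof follows.

For $k=0$, take $\Omega=I$. Otherwise, let $G_n$ and $X_n$ be the restrictions of $G$ and $X$ to the first $n$ vertices, and start from the zero matrix $\Omega_k$. Suppose that $\Omega_n\in\mathcal S_{G_n}$ is positive semidefinite and that its kernel is the range of $X_n$.

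Vertex $n+1$ has at least $k$ earlier neighbors. Hence there is $g\in\mathbb R^n$, supported on them, with $g^TX_n+x_{n+1}=0$, where $x_{n+1}$ is row $n+1$ of $X$. The graph $G_n$ contains a spanning $(k-1)$-lateration graph, so Step 1 gives $B\in\mathcal S_{G_n}$ with $BX_n=gg^TX_n$. Define
$$\Omega_{n+1}=\begin{bmatrix}\tau\Omega_n+B&g\\g^T&1\end{bmatrix}\in\mathcal S_{G_{n+1}}.$$
This matrix annihilates $X_{n+1}$. Its Schur complement $\tau\Omega_n+B-gg^T$ annihilates $X_n$ and, for large $\tau$, is positive semidefinite of rank $n-k$. Thus $\Omega_{n+1}$ is positive semidefinite of rank $n+1-k$, which completes the induction.

*Step 3.* It will be shown by induction on $k\le d$ that there are $S'$ arbitrarily close to $S$ and a positive semidefinite $\Gamma\in\mathcal S_G$ such that $Q=S'-\Gamma$ has nullity at least $k$ and at least $d$ nonnegative eigenvalues. For $k=0$, take $S'=S$ and $\Gamma=0$.

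Let $k<d$, and choose $X\in\mathbb R^{m\times k}$ of rank $k$ with $QX=0$. Each $k\times k$ minor of $OX$ is a nonzero real-analytic function of the rotation $O\in SO(m)$. Hence $OX$ is in general position for some $O$ arbitrarily close to $I$. Replace $Q$, $X$ and $S'$ with $OQO^T$, $OX$ and $OQO^T+\Gamma$. This changes $S'$ by as little as desired and preserves the eigenvalues of $Q$.

Take $\Omega$ from Step 2. On the orthogonal complement of the range of $X$, the matrix $Q-\tau\Omega$ has at least $d-k$ nonnegative eigenvalues at $\tau=0$, and it is negative definite for large $\tau$. Its $(d-k)$-th largest eigenvalue on that subspace therefore vanishes at some $\tau\ge0$. Replacing $\Gamma$ with $\Gamma+\tau\Omega$ gives nullity at least $k+1$ and retains at least $d$ nonnegative eigenvalues. The case $k=d$ is statement (b). ∎
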